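# How small must unobserved confounding be? Sharp thresholds for valid causal inference in high-dimensional settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analyses of the Heckman–Copas type describe unobserved confounding by a correlation $\rho$ and subtract a bias that depends nonlinearly on the propensity score. Existing high-dimensional guarantees for this correction require $\rho$ to vanish as the sample size $n$ grows. We determine when this is necessary, for a probit treatment model and a linear outcome regression with $p$ covariates, no sparsity, and an unknown sub-Gaussian covariate distribution. For fixed $\rho\neq0$, the minimax error is of order $n^{-1/2}+\exp\{-\Theta(\sqrt K)\}$, where $K=\log n/\log(1+p/n)$. Root-$n$ inference is thus possible up to $p\asymp n/\log n$ and no further, and consistent estimation is possible exactly when $p\le n^{1+o(1)}$. We also find the exact constant in the root-$n$ threshold, which is set by the complex zeros of the normal distribution function. Below the threshold, we construct Wald intervals that are uniformly valid for every $\rho$. When $p$ is proportional to $n$, root-$n$ inference forces $|\rho|\le n^{-1/2+o(1)}$.

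## 1 Introduction

An observational study can adjust for many covariates and still miss some confounders. A common response is to let the errors of the treatment and outcome equations have correlation $\rho$, and to report the causal effect over a range of values of $\rho$ (Heckman, 1979; Copas and Li, 1997; Genbäck and de Luna, 2019). The correction involves the mean inverse Mills ratio, which is a nonlinear functional of the propensity score.

Moosavi, Gorbach and de Luna (2024) carried this analysis to high-dimensional nuisance models. Their intervals are uniformly valid if $\rho\to0$ and $\rho$ times the nuisance error is $o(n^{-1/2})$. Without sparsity, this means $\rho=o(p^{-1/2})$. They attribute the restriction to the difficulty of estimating the propensity score. It matters because a sensitivity analysis is meant to examine confounding that is not small.

In this paper we determine how much of the restriction belongs to the problem itself. We work with the probit and linear nuisance models of their implementation, without sparsity. There are three findings.

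1. No restriction on $\rho$ is needed up to a threshold of order $p\asymp n/\log n$, whose constant we identify.
2. Beyond the threshold, every root-$n$ method must restrict $\rho$. For $\rho=0$, the root-$n$ rate survives until $p$ is a constant multiple of $n$, so the sensitivity analysis is strictly harder than the primary analysis.
3. The corrected effect remains consistently estimable for $n\ll p\le n^{1+o(1)}$, although neither nuisance function can be learned there.

Orthogonal scores accommodate fixed confounding in other sensitivity models (Scharfstein et al., 2021; Bjelac et al., 2026). Their second-order remainders call for $p=o(\sqrt n)$ in dense models. Jackknife corrections reach $p=O(\sqrt n)$ for two-step estimators (Cattaneo, Jansson and Ma, 2019) and roughly $p\ll n^{2/3}$ for Z-estimators (Lin et al., 2024). Higher-order corrections (Robins et al., 2008) go further, and Koltchinskii (2022) covers smooth functionals with $p\le n^\alpha$, $\alpha<1$. For $p>n$ and unknown covariance, Kong and Valiant (2018) and Lu (2026) treat functionals of linear models. The results that we know for binary regression with $p>n$ rest on Gaussian or closely related designs (Kong and Valiant, 2018; Celentano and Wainwright, 2023; Chen, Liu and Mukherjee, 2024). To our knowledge, neither the threshold nor the rates below were known.

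Several ingredients are borrowed. Estimating a polynomial surrogate without bias follows Kong and Valiant (2018). Our variance calculation combines Hoeffding's (1948) formula with Bargmann's (1961) Gaussian space of analytic functions. Stefanski (1989) saw that complex poles obstruct unbiased correction for Gaussian measurement error, and rates of the form $\exp(-c\sqrt{\log n})$ occur in deconvolution (Butucea and Comte, 2009). One lower bound uses the hidden-direction distributions of Diakonikolas, Kane and Stewart (2017).

Section 2 gives the model, the results and the estimator. Section 3 discusses their scope, and the proofs are in the Appendix.

## 2 Theory and method

Let $T$ be a binary treatment and let $X\in\mathbb R^p$ be a covariate vector that includes a constant. The target is $\tau=E(Y(1))$; the other potential outcome is handled symmetrically. We observe $n$ independent copies of $O=(X,T,TY)$, whose law $P$ may change with $n$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\lambda=\phi/\Phi$. The Euclidean norm is $|\cdot|$, and $Pf$ is the mean of $f$.

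**Assumption 1.** $T=I(g+\eta>0)$, where $g=\gamma^\top X$ and $\eta\sim N(0,1)$ is independent of $X$. Moreover, $Y(1)=E(Y(1)\mid X)+\xi$ with $\xi=\rho\sigma\eta+\epsilon$ and $\sigma^2=\operatorname{var}(\xi)$, where $E(\epsilon\mid X,\eta)=0$ and $E(\epsilon^2\mid T=1)=E(\epsilon^2)$.

Moosavi et al. (2024) take $\epsilon$ independent of $(X,\eta)$. We keep the two consequences of independence that their bias formula uses. Full independence would reveal $|\rho|$ through the conditional variance of the outcome, and a sensitivity analysis is not meant to rely on that.

**Assumption 2.** $E(Y\mid X,T=1)=\beta^\top X$. For a known constant $A\ge10$:

a. $|\beta|,|\gamma|\le A$, $\;E(XX^\top)\succeq A^{-1}I$ and $E\{T(Y-\beta^\top X)^2\}\ge A^{-1}$.

b. $E\exp(Z^2/A^2)\le2$ for $Z=TY$ and for every $Z=u^\top X$ with $|u|=1$.

For $\theta=(\theta_1,\theta_2)$, with true value $\theta^*=(\gamma,\beta)$, define
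$$
\begin{gathered}
f_1=\theta_2^\top X,\qquad f_2=T(Y-\theta_2^\top X)^2,\qquad f_3=\lambda(\theta_1^\top X),\\
f_4=T,\qquad f_5=\phi(\theta_1^\top X)\{\theta_1^\top X+\lambda(\theta_1^\top X)\},
\end{gathered}
$$
and put $a_j=Pf_j(\cdot;\theta^*)$. Given $X$ and $T=1$, the error $\eta$ has mean $\lambda(g)$ and variance $1-\lambda(g)\{g+\lambda(g)\}$. Hence $a_1=\tau+\rho\sigma a_3$ and $a_2=\sigma^2(a_4-\rho^2a_5)$, so $\tau$ equals
$$
\tau_\rho(a)=a_1-\rho\,a_3\Big(\frac{a_2}{a_4-\rho^2a_5}\Big)^{1/2}.\tag{1}
$$
This is the limit of the corrected estimator in Theorem 4 of Moosavi et al. (2024).

Let $\mathcal P_p$ be the set of laws of $O$ that have propensity score $\Phi(\gamma^\top X)$ and satisfy Assumption 2. For a given $\rho\in[-1,1]$, the minimax error over a class $\mathcal P$ is
$$
R_n(\rho,\mathcal P)=\inf_{\hat\tau}\sup_{P\in\mathcal P}E|\hat\tau-\tau_\rho(a)|.
$$

**Theorem 1.** Let $K=\log n/\log(1+p/n)$. There are constants $c,C>0$, depending only on $A$, such that for all $n\ge C$, $p\ge3$ and $|\rho|\le1$,
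$$
c\big(n^{-1/2}+|\rho|e^{-C\sqrt K}\big)\le R_n(\rho,\mathcal P_p)\le C\big(n^{-1/2}+e^{-cK}+|\rho|e^{-c\sqrt K}\big).
$$

The term $e^{-cK}$ can be dropped if $\rho\ne0$ is fixed, or if $p/n$ is below a small constant. For fixed $\rho\ne0$, the theorem gives the following regimes.

| Dimension | Minimax error |
|---|---|
| $p\le cn/\log n$ | of order $n^{-1/2}$ |
| $p\ge Cn/\log n$ | polynomially larger than $n^{-1/2}$ |
| $p\asymp n$ | $\exp\{-\Theta(\sqrt{\log n})\}$ |
| $p\ge n$ | tends to zero if and only if $\log p/\log n\to1$ |

To locate the first transition exactly, we measure dimension by leverage. Let $w(t)=\lambda(t)+\lambda(-t)$, so that $\mathcal I=E\{w(g)\phi(g)XX^\top\}$ is the probit information matrix. Define
$$
\mathcal Q_D=\bigcup_{p\le D}\big\{P\in\mathcal P_p:\ P(X^\top\mathcal I^{-1}X>D)\le e^{-\sqrt n}\big\}.
$$
Thus $D/n$ bounds the first-order variance of a fitted probit index. Sub-Gaussianity gives $\mathcal P_p\subset\mathcal Q_D$ for $D=C(p+\sqrt n)$.

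The zeros of the entire function $\Phi$ nearest to the real axis are $z_0$ and $\bar z_0$, where
$$
z_0=x_0+\mathrm iy_0\approx1.9160+2.8164\,\mathrm i .
$$

**Theorem 2.** For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $A$ and $\delta$, with the following property. If $n\ge C$, $\sqrt n\le D\le cn$ and $|\rho|\le1$, then
$$
c\Big(n^{-1/2}+|\rho|e^{-(y_0+\delta)\sqrt{(n/D)\log n}}\Big)\le R_n(\rho,\mathcal Q_D)\le C\Big(n^{-1/2}+|\rho|e^{-(y_0-\delta)\sqrt{(n/D)\log n}}\Big).
$$
In particular, if $\rho\ne0$ is fixed and $(D/n)\log n\to\kappa\in(0,\infty)$, then
$$
R_n(\rho,\mathcal Q_D)=n^{-\min\{1/2,\;y_0/\sqrt\kappa\}+o(1)} .
$$

The root-$n$ threshold is therefore $\kappa=4y_0^2\approx31.7$. Informally, the distribution of $g$ can be learned as well as if each $g_i$ were observed with independent $N(0,D/n)$ error, and no better. Only its frequencies below $\sqrt{(n/D)\log n}$ are then visible. The poles of $\lambda$ determine how much the remaining frequencies contribute to the confounding bias.

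The lower bounds come from testing arguments, so they also apply to the expected length of uniformly valid intervals. Section 4.6 shows that the laws used in them are generated by Assumption 1 whenever $|\rho|\le2^{-1/2}$. It also shows that the bounds hold under full independence of $\epsilon$ when $\rho=o(n^{-1/4})$.

We now construct the estimator. Put $\nu=\delta/10$.

*Step 1: weights.* On $\lceil\sqrt{nD}\rceil$ pilot observations, let $\tilde\gamma$ minimize $\sum_i\{T_i-\Phi(b^\top X_i)\}^2$ over $|b|\le A$. The other $m$ observations form the main sample. Set
$$
\psi(O;\theta)=\Big(w(\tilde\gamma^\top X)X\{T-\Phi(\theta_1^\top X)\},\ \ TX(Y-\theta_2^\top X)\Big).
$$

*Step 2: a polynomial surrogate.* The ridge path $\theta(z)$, defined by
$$
z\,P\psi(\cdot;\theta)=(1-z)\theta,\tag{2}
$$
runs from $0$ to $\theta^*$ as $z$ runs from $0$ to $1$. By Lemma 3 it extends analytically to a complex neighbourhood $U$ of $[0,1]$ that depends only on $A$. Let $\chi$ map the unit disc conformally onto $U$, with $\chi(0)=0$ and $\chi(r_0)=1$ for some $r_0\in(0,1)$.

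Let $f(o;\theta)$ be entire in $\theta$. Expand $x\mapsto f(o;\theta(\chi(x)))$ at zero to order $k$, and evaluate the expansion at $x=r_0$. Recursion in (2) shows that the result is $\Pi_f(o,PS)$, where $\Pi_f(o,\cdot)$ is a known polynomial of degree at most $k$. Here $S(O)$ lists $\psi$ and its derivatives of order less than $k$ at $\theta=0$.

*Step 3: unbiased estimation.* In $\Pi_f(O_i,s)$, replace each monomial $s_{l_1}\cdots s_{l_j}$ by the average of $S_{l_1}(O_{i_1})\cdots S_{l_j}(O_{i_j})$ over distinct main-sample indices other than $i$. Average over $i$ in the main sample, and call the result $\hat Ef$. It is linear in $f$.

*Step 4: a frequency cutoff.* The functions $f_3$ and $f_5$ are not entire. Write
$$
\lambda(t)=(\lambda*\phi)(t)+\int\ell_3(\omega)e^{\mathrm i\omega t}d\omega,\qquad
\phi(t)\{t+\lambda(t)\}=\int\ell_5(\omega)e^{\mathrm i\omega t}d\omega,\tag{3}
$$
and restrict both integrals to $|\omega|\le\Omega$. With this modification, put $\hat a_j=\operatorname{Re}\hat Ef_j$. Project $\hat a$ onto
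$$
\{a:\ \max_j|a_j|\le C,\ a_2\ge c,\ a_5\ge0,\ a_4-a_5\ge c\}.
$$
For suitable constants, this convex set contains a fixed neighbourhood of every possible true value. The estimator is $\hat\tau=\tau_\rho(\hat a)$.

For Theorem 2 we take
$$
k=\lceil\log^3n\rceil,\qquad \Omega=\min\Big\{\log n,\ \Big(\frac{n\log n}{(1+4\nu)D}\Big)^{1/2}\Big\}.
$$
The choices for $p\ge cn$ are given in Section 4.2.

For inference, let $J=-P\nabla_\theta\psi(\cdot;\theta^*)$ and
$$
\Psi_f=f-Pf+(P\nabla_\theta f)^\top J^{-1}\psi,
$$
with all terms evaluated at $\theta^*$. Let $\Psi=\sum_j(\partial\tau_\rho/\partial a_j)\Psi_{f_j}$, computed with $\tilde\gamma=\gamma$, and let $V=P\Psi^2$. In fixed dimension, $\Psi$ is the influence function of the plug-in estimator based on probit maximum likelihood and least squares.

To estimate $V$, split the sample into thirds. On the first, estimate $\gamma$ as in Step 1 and $\beta$ by least squares among the treated. Replace the expectations in $\Psi$ by averages over the second. Let $\hat V$ be the mean square of the resulting function over the third.

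**Theorem 3.** Suppose that $\sqrt n\le D=o(n)$ and $\sqrt n\,\rho\,e^{-(y_0-\delta)\sqrt{(n/D)\log n}}\to0$. Uniformly over $\mathcal Q_D$:

a. $\sqrt n\{\hat\tau-\tau_\rho(a)\}=n^{-1/2}\sum_{i=1}^n\Psi(O_i)+o_P(1)$.

b. $\hat V-V=o_P(1)$.

**Corollary 1.** Suppose that $D\ge\sqrt n$ and $\limsup\,(D/n)\log n<4y_0^2$, and take $\delta$ small enough. For every $v_0>0$,
$$
\sup_{|\rho|\le1}\ \sup_{P\in\mathcal Q_D:\,V\ge v_0}\Big|\operatorname{pr}\Big\{\tau_\rho(a)\in\hat\tau\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat V/n}\Big\}-(1-\alpha)\Big|\to0 .
$$

**Proof.** The condition of Theorem 3 holds for every sequence of values of $\rho$. Since $P\Psi^4\le C$, Lyapunov's theorem applies along every sequence of laws. ∎

The union of these intervals over any range that contains the true $\rho$ is therefore an asymptotically valid uncertainty interval.

## 3 Discussion

Whether confounding must be small depends on the dimension. Below the threshold, the probit index need only be estimable with error of order $(\log n)^{-1/2}$, and the asymptotic variance is the same as in fixed dimension. When $p\asymp n$, the requirement $\rho=o(n^{-1/2})$ implied by the conditions of Moosavi et al. (2024) cannot be relaxed by any power of $n$.

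The results describe what is statistically possible. The estimator is a U-statistic of growing order, and we have not provided a practical algorithm or numerical evidence. The constant $4y_0^2$ is large, so the failure of the root-$n$ rate may appear only in very large samples.

Three questions remain open. We have not proved a lower bound matching the term $e^{-cK}$, which matters when $p\gtrsim n$ and $\rho$ is nearly zero. We have not determined how much full independence of $\epsilon$ helps when $|\rho|\gtrsim n^{-1/4}$. Finally, sparse models with $p\gg n$ have their own thresholds.

## 4 Appendix

The constants $c$ and $C$ may change between lines. They depend only on $A$ and, where it is present, on $\delta$. Throughout, $n$ is large and $\|\cdot\|$ is the $L^2(P)$ norm. The standard sub-Gaussian and Gaussian-process inequalities that we use are in Vershynin (2018). For real $t$ and $y$,
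$$
|\phi(t+\mathrm iy)|=\phi(t)e^{y^2/2},\qquad|\Phi(t+\mathrm iy)-\Phi(t)|\le|y|\phi(t)e^{y^2/2}.\tag{4}
$$
Also, $-1<\lambda'<0$ and $1/2\le w(t)\le2+|t|$.

By Assumption 2 and Cauchy–Schwarz, removing an event of sufficiently small probability reduces $E(u^\top X)^2$ by at most $1/(2A)$ for every unit vector $u$. Consequently $\mathcal I$, $E(TXX^\top)$ and $E\{w(\tilde\gamma^\top X)\phi(b^\top X)XX^\top\}$, for $|b|\le3A$, have their eigenvalues in $[c,C]$.

### 4.1 Two lemmas

Put $q_3=\lambda$, $q_4=\Phi$ and $q_5(t)=\phi(t)\{t+\lambda(t)\}$, so that $a_j=Eq_j(g)$ for $j=3,4,5$.

**Lemma 1.** The representations (3) hold with $|\ell_3(\omega)|+|\ell_5(\omega)|\le Ce^{-y_0|\omega|}$. For $\omega>0$ and real $s$,
$$
\int q_j(t)e^{\mathrm i\omega t}\phi(t-s)\,dt=2\pi\mathrm i\,\mu_j\,\phi(z_0-s)e^{\mathrm i\omega z_0}+O\{(1+|s|)e^{-3\omega}\},
$$
where $(\mu_3,\mu_4,\mu_5)=(1,0,\phi(z_0))$. Moreover, $\operatorname{Re}\phi(z_0)>0$.

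**Proof.** We use two classical facts about $\Phi(z)=\frac12\operatorname{erfc}(-z/\sqrt2)$ (NIST DLMF, §§7.12(i) and 7.13(ii)). Its only zeros with $|\operatorname{Im}z|\le3$ are $z_0$ and $\bar z_0$. In a sector around the negative real axis, $\lambda(z)=-z+O(1/|z|)$.

The function $\lambda=\Phi'/\Phi$ has residue one at these zeros. In the strip $|\operatorname{Im}z|\le3$, it has Gaussian decay as $\operatorname{Re}z\to+\infty$. As $\operatorname{Re}z\to-\infty$, Cauchy's estimate gives $\lambda''=O(|z|^{-3})$.

Moving the contour to $\operatorname{Im}t=\pm3$ proves the displayed formula and the bound on $\ell_5$. It also bounds the Fourier transform of $\lambda''$ by $C(1+\omega^2)e^{-y_0|\omega|}$. Multiplying that transform by $-(1-e^{-\omega^2/2})/\omega^2$ gives the transform of $\lambda-\lambda*\phi$, which bounds $\ell_3$.

Finally, $\operatorname{Re}\phi(z_0)$ has the sign of $\cos(x_0y_0)$, and $x_0y_0\approx5.396$ lies in $(3\pi/2,2\pi)$. ∎

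Let $v=(v_1,\ldots,v_M)$ be a real orthonormal basis of the span of the components of $S-PS$ and $\psi(\cdot;\theta^*)$. For $\zeta\in\mathbb C^M$, define the complex measure $P_\zeta=(1+\zeta^\top v)P$. The next lemma bounds the variance of a U-statistic by evaluating its target at a random measure $P_\zeta$.

**Lemma 2.** Let $\Pi$ be a polynomial of degree at most $k<m_1$. Let $\sum_{j\ge0}\hat\Pi_j$ be the Hoeffding decomposition of the U-statistic for $\Pi(PS)$ based on $m_1$ observations. Let $\zeta$ have independent circular complex Gaussian coordinates with $E|\zeta_l|^2=h^2=t/(m_1-k)$. Then
$$
\sum_jt^jE|\hat\Pi_j|^2\le E|\Pi(P_\zeta S)|^2,\qquad
\sum_jjt^jE|\hat\Pi_j|^2\le h^2E|\nabla_\zeta\Pi(P_\zeta S)|^2 .
$$

**Proof.** Write $S=PS+Lv$ for a matrix $L$. Then $P_\zeta S=PS+L\zeta$, and $\Pi(P_\zeta S)=\sum_j\langle C_j,\zeta^{\otimes j}\rangle$ for symmetric tensors $C_j$. The statistic $\hat\Pi_j$ has the degenerate kernel $\langle C_j,v(O_1)\otimes\cdots\otimes v(O_j)\rangle$, so
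$$
E|\hat\Pi_j|^2=|C_j|^2\Big/\binom{m_1}{j}\le\frac{j!\,|C_j|^2}{(m_1-k)^j}.
$$
Monomials in $\zeta$ are orthogonal. Hence the two right-hand sides in the lemma equal $\sum_jj!|C_j|^2h^{2j}$ and $\sum_jj\,j!|C_j|^2h^{2j}$. ∎

### 4.2 Proof of the upper bounds in Theorems 1 and 2

We condition on the pilot sample. Call a function *basic* if it is $\exp(\mathrm i\omega\theta_1^\top X)$, or if it is one of $f_1$, $f_2$, $f_4$ and $(\lambda*\phi)(\theta_1^\top X)$. For the last four we set $\omega=0$.

Let $\mathcal T=\{\theta\in\mathbb C^{2p}:|\operatorname{Re}\theta|<3A,\ |\operatorname{Im}\theta|<c_0\}$. By (4) and Assumption 2b, we can choose $c_0$ so that, on $2\mathcal T$,
$$
\|u^\top\psi(\cdot;\theta)\|\le C\quad(u\in\mathbb C^{2p},\ |u|=1),\qquad
\{P|f(\cdot;\theta)|^4\}^{1/4}\le B:=Ce^{\omega^2}
$$
for every basic $f$. Cauchy's estimate gives bounds of the same order for the first two directional derivatives on $\mathcal T$.

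Define the seminorm
$$
\|\zeta\|_*=\sup_{\theta\in\mathcal T}|(P_\zeta-P)\psi(\cdot;\theta)|\le C|\zeta| .
$$
For $\zeta$ as in Lemma 2, this is the supremum of the Gaussian process $\operatorname{Re}u^\top(P_\zeta-P)\psi(\cdot;\theta)$ over a bounded set of real dimension at most $8p$. By Bessel's inequality, its increments have standard deviation at most $Ch(|u-u'|+|\theta-\theta'|)$. Dudley's bound and Gaussian concentration give
$$
\operatorname{pr}\{\|\zeta\|_*>Ch(\sqrt p+x)\}\le e^{-x^2},\qquad x\ge0.\tag{5}
$$

**Lemma 3.** There is $c_1>0$ with the following property. Let $U$ be the $c_1$-neighbourhood of $[0,1]$ in $\mathbb C$. Equation (2), with $P_\zeta$ in place of $P$, has a holomorphic solution $\theta(z,\zeta)\in\mathcal T$ on $U\times\{\|\zeta\|_*<c_1\}$. It satisfies $\theta(0,\zeta)=0$ and $|\theta(1,\zeta)-\theta^*|\le C\|\zeta\|_*$.

**Proof.** For real $\theta$, we have $-P\psi=\nabla\mathcal L$, where $\mathcal L$ is convex and minimized at $\theta^*$. For $s\in[0,1]$, let $\theta^s$ minimize $s\mathcal L+(1-s)|\theta|^2/2$. Then $|\theta^s|\le|\theta^*|\le2A$. The Hessian $J_s$ of this criterion at $\theta^s$ has its eigenvalues in $[c,C]$, so $s\mapsto\theta^s$ is Lipschitz.

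Consider the map
$$
\theta\mapsto\theta+J_s^{-1}\{zP_\zeta\psi(\cdot;\theta)-(1-z)\theta\}
$$
on the complex ball $|\theta-\theta^s|\le c_2<c_0/2$. Its derivative has norm at most $C(c_2+|z-s|+\|\zeta\|_*)$. It moves the centre by at most $C(|z-s|+\|\zeta\|_*)$.

Choose $c_2$ small, and then $c_1$ much smaller. For $|z-s|<c_1$ and $\|\zeta\|_*<c_1$, the map is a contraction of the ball. Its fixed point is holomorphic in $(z,\zeta)$ and lies within $C(|z-s|+\|\zeta\|_*)$ of $\theta^s$. By uniqueness, the solutions for different $s$ agree on overlaps. ∎

Write $\theta(\zeta)=\theta(1,\zeta)$. Fix a basic $f$, and let $F(\zeta)=\Pi_f(\cdot,P_\zeta S)\in L^2(P)$. Cauchy's coefficient bound on the unit disc gives
$$
\|F(\zeta)-f(\cdot;\theta(\zeta))\|\le CBr_0^k\qquad\text{if }\|\zeta\|_*<c_1.\tag{6}
$$
Since $\|\zeta\|_*\le C|\zeta|$, the same bound holds for derivatives in $\zeta$ when $\|\zeta\|_*\le c_1/2$.

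A polynomial of degree $k$ that is bounded by one on the unit disc is bounded by $|z|^k$ outside it. Applying this along complex lines through zero gives, for every $\zeta$,
$$
\|F(\zeta)\|+|\nabla PF(\zeta)|\le CB\max\{1,\,2\|\zeta\|_*/c_1\}^k.\tag{7}
$$

**Lemma 4.** Let $N(h)=E\|F(\zeta)\|^2+E|\nabla PF(\zeta)|^2$.

a. $N(h)\le CB^2\{C+Ch^2(p+k)\}^k$.

b. Suppose that $P\in\mathcal Q_D$, $D\ge\sqrt n$, $k=\lceil\log^3n\rceil$ and $|\omega|\le\log n$. If $h^2D$ and $|\tilde\gamma-\gamma|$ are below a small constant, then
$$
N(h)\le C(1+\omega^2)\exp\{(1+\nu)\omega^2h^2D\}.
$$

**Proof.** Part a follows from (5) and (7).

For part b, let $\mathcal G=\{\|\zeta\|_*\le c_3\}$, where $c_3\le c_1/2$ is small relative to $\nu$. By (5), its complement has probability at most $e^{-c\sqrt n}$. By (7) and Cauchy–Schwarz, the complement contributes at most $B^2C^ke^{-c\sqrt n}=o(1)$ to $N(h)$. On $\mathcal G$, (6) lets us replace $F(\zeta)$ by $f(\cdot;\theta(\zeta))$, because $Br_0^k\le n^{-2}$. This settles the case $\omega=0$.

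Now let $f=\exp(\mathrm i\omega\theta_1^\top X)$. On $\mathcal G$, the derivative of $\theta(\zeta)$ is bounded, so
$$
|\nabla Pf(\cdot;\theta(\zeta))|\le C|\omega|\,\|f(\cdot;\theta(\zeta))\|.
$$
It therefore suffices to bound the mean of $\|f(\cdot;\theta(\zeta))\|^2$ over $\mathcal G$. By the fourth-moment bound, the points $x$ with $x^\top\mathcal I^{-1}x>D$ contribute at most $B^2e^{-\sqrt n/2}$. Fix any other $x$.

Let $\psi_1$ be the first block of $\psi$. Differentiating $P_\zeta\psi_1=0$ in a direction $\dot\zeta$ gives
$$
\dot\theta_1=(-P_\zeta\nabla_{\theta_1}\psi_1)^{-1}P(\psi_1v^\top)\dot\zeta .
$$
When $\zeta=0$ and $\tilde\gamma=\gamma$, both the inverted matrix and the covariance of $\psi_1$ equal $\mathcal I$. Then $|x^\top\dot\theta_1|\le\sqrt D\,|\dot\zeta|$. In general, the two matrix factors change by $O(c_3+|\tilde\gamma-\gamma|)$ in operator norm, and $|x|^2\le CD$. Hence $x^\top\theta_1(\zeta)$ is $\sqrt{(1+\nu)D}$-Lipschitz on the convex set $\mathcal G$.

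Let $\zeta'$ be the Euclidean projection of $\zeta$ onto $\mathcal G$. This projection is 1-Lipschitz and commutes with multiplication by unit complex numbers. By the mean value property, $\operatorname{Im}x^\top\theta_1(\zeta')$ thus has mean $\operatorname{Im}x^\top\gamma=0$. The real coordinates of $\zeta$ have variance $h^2/2$, so Gaussian concentration gives
$$
E\exp\{-2\omega\operatorname{Im}x^\top\theta_1(\zeta')\}\le\exp\{(1+\nu)\omega^2h^2D\}.
$$
Integrating over $x$ completes the proof. ∎

**An expansion of $\hat Ef$.** Split the main sample into parts of sizes $m_1=\lfloor(1-\nu)m\rfloor$ and $m_2=m-m_1$. On the first part, form the U-statistic $\hat F=\sum_j\hat F_j$ for $F(0)$. Let $\mathbb P_2$ be the empirical measure of the second part. Then
$$
\mathbb P_2\hat F=\mathbb P_2F(0)+P\hat F_1+\Big\{\sum_{j\ge2}P\hat F_j+(\mathbb P_2-P)\sum_{j\ge1}\hat F_j\Big\}.
$$
Apply Lemma 2 to $PF$, and pointwise to $F$, with any $t\ge1$ and $h^2=t/(m_1-k)$. The term in braces has mean square at most
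$$
\Big(\frac{h^2}{t^2}+\frac1{m_2t}\Big)N(h)\le\frac{CN(h)}{nt}.
$$

Now average over permutations of the main sample, which cannot increase a mean square. The left side becomes $\hat Ef$. The first two terms on the right become $\mathbb P_m\{F(0)+\nabla PF(0)^\top v\}$, where $\mathbb P_m$ is the main-sample average.

The span of $v$ contains the components of $\psi(\cdot;\theta^*)$. So by (6), the function being averaged is within $CBr_0^k$ of $Pf+\Psi_f$ in $L^2(P)$. The remainder $\Delta_f=\hat Ef-Pf-\mathbb P_m\Psi_f$ therefore satisfies
$$
(E|\Delta_f|^2)^{1/2}\le CBr_0^k+C\{N(h)/(nt)\}^{1/2}.\tag{8}
$$
Also, $\Psi_f$ is centred and $\|\Psi_f\|\le C(1+|\omega|)$.

**Upper bound in Theorem 2.** The excess population loss of the pilot criterion at $b$ is at least $c|b-\gamma|^2$. The loss is bounded and Lipschitz in $b^\top X$. Symmetrization, contraction and the bounded-differences inequality give
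$$
|\tilde\gamma-\gamma|^2\le C\{(p+\log n)/\sqrt{nD}\}^{1/2}\le C(D/n)^{1/4}
$$
with probability at least $1-1/n$. The exceptional event costs $C/n$, because $\hat\tau$ is bounded.

Take $t=1$. For small $D/n$, we have $(1+\nu)h^2\le(1+4\nu)/n$. The function
$$
\omega\mapsto-(y_0-\nu)\omega+(1+4\nu)\omega^2D/(2n)
$$
is convex, so its maximum on $[0,\Omega]$ is at an endpoint. Lemma 1, Lemma 4b and (8) then give, for the exponential with frequency $|\omega|\le\Omega$,
$$
|\ell_j(\omega)|\,(E|\Delta_f|^2)^{1/2}\le C(1+|\omega|)e^{-\nu|\omega|}\big\{n^{-1/2}+e^{-(y_0-\nu)\Omega}\big\}.\tag{9}
$$
This bound is integrable in $\omega$. The discarded frequencies contribute at most $Ce^{-(y_0-\nu)\Omega}$. The linear terms and the other basic functions contribute $Cn^{-1/2}$.

The projection in Step 4 acts separately on $\hat a_1$, and after it
$$
|\hat\tau-\tau_\rho(a)|\le|\hat a_1-a_1|+C|\rho||\hat a-a|.
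$$
Since $(y_0-\nu)/\sqrt{1+4\nu}\ge y_0-\delta$, the upper bound follows. When $\Omega=\log n$, the exponential term is below $n^{-1/2}$.

**Upper bound in Theorem 1.** For $p\le cn$, apply Theorem 2 with $\delta=1/2$ and $D=C(p+\sqrt n)$.

For $p>cn$, use no pilot and set $\tilde\gamma=0$. Take $t=1$ and $k=\lfloor c'K\rfloor$, with $c'$ so small that the $k$th power in Lemma 4a is at most $\sqrt n$. Here $K\le C\log n$. By (8), every basic mean is estimated with error at most
$$
Ce^{\omega^2}(r_0^k+n^{-1/4})\le Ce^{\omega^2-c''K}.
$$
Take $\Omega^2=c''K/2$. Then $\hat a_1$ has error at most $Ce^{-cK}$. By Lemma 1, the other coordinates have error at most $C(e^{-cK}+e^{-y_0\Omega})$. ∎

### 4.3 Proof of Theorem 3

Fix $\omega_1>0$. For basic functions with $|\omega|\le\omega_1$, use (8) with $t=\sqrt{n/D}\to\infty$. Then $h^2D\to0$, so $N(h)$ is bounded and $\Delta_f=o(n^{-1/2})$ in root mean square. For $|\omega|>\omega_1$, use (9). Letting $\omega_1$ grow slowly gives
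$$
\hat a_j-a_j=\mathbb P_m\Psi_{f_j}+o_P(n^{-1/2})+O_P\big(e^{-(y_0-\nu)\Omega}\big),
$$
where the last term occurs only for $j=3,5$. In particular, the projection in Step 4 is inactive with probability tending to one.

Replacing $\tilde\gamma$ by $\gamma$ changes each $\Psi_{f_j}$ by a centred function of norm $O(|\tilde\gamma-\gamma|)=o_P(1)$. Also, $m/n\to1$. Part a follows by expanding (1), in which $a_3$ and $a_5$ enter with a factor $\rho$.

For part b, the first-third estimators are consistent in Euclidean norm because $p/n\to0$. The expectations in $\Psi$ are Lipschitz in $\theta$ on bounded sets. Given the first third, the vector averages have Euclidean error $O_P(\sqrt{p/n})$. The two matrices are second-moment matrices of sub-Gaussian vectors, so their estimates have operator-norm error of the same order. The estimated influence function thus converges to $\Psi$ in $L^2(P)$. Markov's inequality and $P\Psi^4\le C$ finish the proof. ∎

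### 4.4 Proof of the lower bound in Theorem 2

Shifting the outcome intercept by $cn^{-1/2}$ in a Gaussian regression gives the term $cn^{-1/2}$. We may therefore assume $D\ge n/\log n$, since otherwise this term dominates.

Here and in Section 4.5, $Y$ is $N(0,1)$ given $X$ and $T=1$, so it carries no information. Then $a_1=0$, $a_2=a_4$ and
$$
\tau_\rho=-\rho H,\qquad H=a_3(1-\rho^2a_5/a_4)^{-1/2}.
$$
Let $q=\sum_{j=3}^5(\partial H/\partial a_j)q_j$, with the derivatives evaluated at $g\sim N(0,1)$. We have $\partial H/\partial a_3\ge1$ and $\partial H/\partial a_5\ge0$. By Lemma 1, the residue $\mu$ of $q$ at $z_0$ satisfies $\operatorname{Re}\mu\ge1$.

**The two priors.** Let $G\sim N(0,1)$ and $\iota=E\{w(G)\phi(G)\}\le2/\pi$. The function $w(t)\phi(t)=\lambda(t)\lambda(-t)$ is even. It is also log-concave, because $(\log\lambda)''=-1-\lambda'<0$. Hence
$$
E\{w(G+s)\phi(G+s)\}\le\iota\qquad\text{for all real }s.\tag{10}
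$$
Put
$$
d=\lfloor(1-\nu)\iota D\rfloor,\qquad\omega^2=(1+5\nu)(n/D)\log n,\qquad\alpha_0=\omega^{-2}.
$$
Then $\omega\le C\log n$, and $e^{-\omega^2/2}\le n^{-5}$ when $D\le n/10$.

Let $X=(1,G,W)$, where under the reference measure $W$ is uniform on $\{\pm1\}^d$ and independent of $G$. For $u\in\mathbb R^d$, let the index be $g=G+u^\top W$. For $0\le\alpha\le\alpha_0$, give $(X,T)$ the density
$$
p_\alpha(g,T)=\{1+\alpha\cos(\omega g+\varphi)\}\,\Phi\{(2T-1)g\},
$$
with a phase $\varphi$ chosen below. Given $W$, its mass is $1+O(n^{-5})$. Normalizing it changes the sample law by $O(n^{-4})$ in $L^1$, so we omit the normalization when comparing sample laws.

Draw $u$ from the $N(0,r^2I/d)$ density $\pi_0$, where $r$ is a small constant. The two priors are given by $\alpha=0$ and $\alpha=\alpha_0$.

With probability tending to one, $|u|\le2r$. Assumption 2 then holds, and $\mathcal I$ is within $C(r+\alpha_0)$ of a block-diagonal matrix whose $W$-block is $\iota I$. For small $r$,
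$$
X^\top\mathcal I^{-1}X\le(1+\nu/2)(d/\iota+C+CG^2).
$$
This exceeds $D$ with probability at most $e^{-cD}$, so the law is in $\mathcal Q_D$.

**Separation.** Choose $\varphi$ so that $\mathrm ie^{\mathrm i\varphi}\mu\,\phi(z_0)e^{\mathrm i\omega z_0}$ is positive. Write $H(\alpha,u)$ for the value of $H$. Lemma 1, with $s=u^\top W$, and a Taylor expansion give, for $|u|\le2r$,
$$
H(\alpha_0,u)-H(0,u)=\alpha_0e^{-y_0\omega}\{2\pi|\mu\,\phi(z_0)|+O(r)+o(1)\}\ge c\alpha_0e^{-y_0\omega}.
$$
The function $H(0,\cdot)$ is Lipschitz on this ball. By Gaussian concentration, it is within $O_P(d^{-1/2})$ of a constant.

If $\alpha_0e^{-y_0\omega}<n^{-1/2}\log n$, then $\omega\ge c\log n$, and so $e^{-(y_0+\nu)\omega}\le n^{-1/2}$. The parametric bound suffices in that case. Otherwise the two priors separate $\tau_\rho$ by $c|\rho|e^{-(y_0+\nu)\omega}$ with probability tending to one. Since $(y_0+\nu)\sqrt{1+5\nu}\le y_0+\delta$, it remains to show that the priors cannot be distinguished.

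**Indistinguishability.** Let $M_\alpha=\int\prod_lp_\alpha(g_l,T_l)\,\pi_0(u)\,du$ be the marginal density of the sample. Put
$$
b=\frac{\omega d}{(1+2\nu)\iota n},\qquad b_{jl}=\frac bd\,W_j^\top W_l .
$$
By the Hoeffding and Bernstein inequalities, the event $\mathcal W$ on which
$$
\max_{j\ne l}|b_{jl}|\le\frac{\log^2n}{\sqrt n},\qquad\max_j\sum_{l\ne j}b_{jl}^2\le(1+\nu/2)\frac{b^2n}d\tag{11}
$$
has probability tending to one under both priors.

The derivative $\partial_\alpha M_\alpha$ is a sum of $n$ terms. In the $j$th term, write the cosine as $\operatorname{Re}e^{\mathrm i(\omega g_j+\varphi)}$ and move the contour from $u$ to $u+\mathrm ibW_j/d$. This is allowed because the integrand is entire, with Gaussian decay on horizontal strips. The result is
$$
\partial_\alpha M_\alpha=\operatorname{Re}\Big\{e^{\mathrm i\varphi}\int\sum_jZ_j\prod_lp_\alpha(g_l,T_l)\,\pi_0(u)\,du\Big\},
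$$
where
$$
Z_j=e^{-\omega b}\,\frac{\pi_0(u+\mathrm ibW_j/d)}{\pi_0(u)}\,\Gamma_j\prod_{l\ne j}L_l(b_{jl}),
$$
$$
L_l(y)=\frac{p_\alpha(g_l+\mathrm iy,T_l)}{p_\alpha(g_l,T_l)},\qquad
\Gamma_j=\frac{e^{\mathrm i\omega g_j}\Phi\{(2T_j-1)(g_j+\mathrm ib)\}}{p_\alpha(g_j,T_j)}.
$$
The ratio of prior densities has modulus $e^{b^2/(2r^2)}$.

Fix $u$, and fix values of the $W_l$ in $\mathcal W$. Let $\langle\cdot\rangle$ denote integration over the pairs $(G_l,T_l)$ with weights $p_\alpha$. For $|y|\le n^{-1/2}\log^2n$,
$$
\begin{aligned}
\langle L_l(y)\rangle&=1+O(n^{-5}),&\qquad\langle|L_l(y)-1|^2\rangle&\le\{\iota+o(1)\}y^2,\\
|\langle\Gamma_j\rangle|&\le n^{-5},&\langle|\Gamma_j|^2\rangle&\le Ce^{2b^2}.
\end{aligned}\tag{12}
$$
The left column follows from $\Phi(z)+\Phi(-z)=1$ and $Ee^{\mathrm i\omega G}=e^{-\omega^2/2}$. The right column follows from (4), (10), $\alpha\omega\to0$ and
$$
|p_\alpha(g+\mathrm iy,T)-p_\alpha(g,T)|\le|y|\big[(1+2\alpha)e^{y^2/2}\phi(g)+2\alpha\omega\,\Phi\{(2T-1)g\}\big].
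$$

The integral $\langle Z_j\overline{Z_{j'}}\rangle$ factorizes over observations. By (12), an index $l\notin\{j,j'\}$ contributes a factor of modulus at most
$$
1+\{\iota+o(1)\}|b_{jl}b_{j'l}|+O(n^{-5}).
$$
By (11) and Cauchy–Schwarz, these factors have product at most $C\exp\{(1+\nu)\iota b^2n/d\}$.

If $j=j'$, the remaining factor is at most $Ce^{2b^2}$. If $j\ne j'$, there are two remaining factors, each of the form
$$
|\langle\Gamma_j\overline{L_j(b_{j'j})}\rangle|\le n^{-5}+Ce^{b^2}|b_{j'j}|.
$$
Summing over $j$ and $j'$ gives
$$
\Big\langle\Big|\sum_jZ_j\Big|^2\Big\rangle\le Cn\log^4n\,\exp\Big[-2\omega b+b^2\Big\{(1+\nu)\frac{\iota n}d+r^{-2}+2\Big\}\Big].
$$
For $D/n$ small enough, $r^{-2}+2\le\nu\iota n/d$. The exponent is then at most $-\omega b\le-(1+\nu)\log n$.

By Cauchy–Schwarz, the $L^1$ norm of $\partial_\alpha M_\alpha$ on $\mathcal W$ is $O(n^{-\nu/2}\log^2n)$, uniformly in $\alpha$. Hence $M_0$ and $M_{\alpha_0}$ have total variation distance $o(1)$. Le Cam's argument for two priors gives the lower bound. ∎

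### 4.5 Proof of the lower bound in Theorem 1

For $p\le100n$, use Section 4.4 with $D=\min(p,cn)$, padding $X$ with independent random signs. This suffices because $(n/D)\log n\le CK$.

Let $p>100n$, $d=p-1$ and $k=\lceil C_1K\rceil$, where $C_1$ is large. Let $\mathcal V$ be the space of functions $Q_+(t)\Phi(t)+Q_-(t)\Phi(-t)$, where $Q_\pm$ are polynomials of degree less than $k$. Let $\Delta$ be the distance from $q$ to $\mathcal V$ in $L^1(\phi)$.

**The distance satisfies $\Delta\ge ce^{-C\sqrt k}$.** A best approximant $q^\circ\in\mathcal V$ has $L^1(\phi)$ norm at most $C$. Let $s=C_2\sqrt k$, and let $Q^*$ be the maximum of its two polynomials $|Q_\pm|$ on $[-2s,2s]$. By symmetry, suppose that $Q_+$ attains it.

Remez's inequality shows that the average of $|Q_+|$ on $[s,2s]$ is at least $C_3^{-k}Q^*$, for an absolute constant $C_3$. On this interval, $|q^\circ-Q_+|\le2Q^*e^{-s^2/2}$. Taking $C_2$ large gives $Q^*\le e^{Ck}$. Chebyshev's growth bound then gives $|Q_\pm(z)|\le e^{Ck+\sqrt k|z|}$ for complex $z$.

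Moving the contour to $\operatorname{Im}t=\omega/2$ and using (4), we obtain
$$
\Big|\int q^\circ(t)e^{\mathrm i\omega t}\phi(t)\,dt\Big|\le(1+\omega)\exp(Ck+\sqrt k\,\omega-\omega^2/4).
$$
For $\omega=C_4\sqrt k$ with $C_4$ large, this is at most $e^{-\omega^2/8}$. By Lemma 1, the same integral with $q$ in place of $q^\circ$ has modulus at least $ce^{-y_0\omega}$. This proves the bound on $\Delta$.

**The two priors.** By duality, there is a function $h_0$ with $|h_0|\le1$ that annihilates $\mathcal V$ and satisfies $\int h_0q\phi=\Delta$. Put $h=c\Delta h_0$ with $c$ small, so that $|h|\le1/2$.

Draw $u$ uniformly from the unit sphere of $\mathbb R^d$, and let $X=(1,W)$ and $g=u^\top W$. Under the first prior, $W$ is standard Gaussian. Under the second, its density is multiplied by $1+h(u^\top W)$. All these laws are in $\mathcal P_p$. The two values of $H$ do not depend on $u$, and by Taylor expansion they differ by at least $c'\Delta^2$.

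**Indistinguishability.** Change the law of one observation at a time, and condition on the other $n-1$. Their likelihood, relative to Gaussian covariates and fair coin flips, is at most $3^n$. Their marginal likelihood is at least $e^{-n}$, except with probability $e^{-n}$. Outside this event, the posterior density of $u$ is at most $(3e)^n$. By the spherical cap bound, two independent posterior draws then satisfy $(u^\top u')^2\le8n/d$, except with probability $2e^{-n}$.

The change in the predictive density of the remaining observation is the posterior mean of $h(u^\top W)\Phi(\pm u^\top W)$. The functions $h(t)\Phi(\pm t)$ have no Hermite components of degree less than $k$. By Mehler's formula, the squared Gaussian $L^2$ norm of this change is at most the posterior mean of $|u^\top u'|^k$.

Summing over the $n$ changes bounds the total variation distance by
$$
n\{(8n/d)^{k/2}+3e^{-n}\}^{1/2},
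$$
which tends to zero for large $C_1$. Therefore $R_n\ge c|\rho|\Delta^2\ge c|\rho|e^{-C\sqrt K}$. ∎

### 4.6 The lower bounds within the causal model

Take any law used in Section 4.4 or 4.5. Given $X$ and $T=1$, let $\tilde\eta=\eta-\lambda(g)$. The quantile map from $G\sim N(0,1)$ to $\tilde\eta$ is increasing. It is also 1-Lipschitz, because the normal hazard is increasing. Since $\tilde\eta$ is centred, the single-crossing criterion shows that $s\tilde\eta$ precedes $G$ in convex order whenever $|s|\le1$.

Let $|\rho|\le2^{-1/2}$ and $\sigma^2=a_4/(a_4-\rho^2a_5)$, so that $|\rho\sigma|\le1$. The conditional form of Strassen's theorem states that conditional laws in convex order admit a measurable martingale coupling (Leskelä and Vihola, 2017). On $T=1$, it provides $\epsilon$ with $E(\epsilon\mid X,\eta)=0$ such that $\rho\sigma\tilde\eta+\epsilon$ is $N(0,1)$ given $X$. The choice of $\sigma$ gives $E(\epsilon^2\mid T=1)=(1-\rho^2)\sigma^2$.

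On $T=0$, let $\epsilon$ be an independent centred Gaussian variable with that variance. With $E(Y(1)\mid X)=-\rho\sigma\lambda(g)$, Assumption 1 holds and generates the required observed law.

For full independence, take instead an independent $\epsilon\sim N(0,1)$ and $\sigma^2=1/(1-\rho^2)$, with the same form for $E(Y(1)\mid X)$. Given $X$ and $T=1$, the chi-squared divergence of the law of $Y$ from $N(0,1)$ is
$$
E\exp(\rho^2\sigma^2\tilde\eta\tilde\eta')-1=O(\rho^4),
$$
where $\tilde\eta'$ is an independent copy of $\tilde\eta$. If $\rho=o(n^{-1/4})$, the sample laws therefore change by $o(1)$ in total variation. Now $\tau=-\rho\sigma a_3$, and Sections 4.4 and 4.5 apply with $H=a_3$. ∎

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics* 14, 187–214.

Bjelac, J., V. Chernozhukov, P.-A. Klotz, J. Kueck and T. M. A. Schmitz (2026). Automatic debiased machine learning and sensitivity analysis for sample selection models. arXiv:2601.08643.

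Butucea, C. and F. Comte (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15, 69–98.

Cattaneo, M. D., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies* 86, 1095–1122.

Celentano, M. and M. J. Wainwright (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362.

Chen, X., L. Liu and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Copas, J. B. and H. G. Li (1997). Inference for non-random samples. *Journal of the Royal Statistical Society B* 59, 55–95.

Diakonikolas, I., D. M. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*, 73–84.

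Genbäck, M. and X. de Luna (2019). Causal inference accounting for unobserved confounding after outcome regression and doubly robust estimation. *Biometrics* 75, 506–515.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47, 153–161.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: Bootstrap chains and Gaussian approximation. *Annals of Statistics* 50, 2386–2415.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Leskelä, L. and M. Vihola (2017). Conditional convex orders and measurable martingale couplings. *Bernoulli* 23, 2784–2807.

Lin, L., F. Su, W. Mou, P. Ding and M. J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

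Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Moosavi, N., T. Gorbach and X. de Luna (2024). Valid causal inference with unobserved confounding in high-dimensional settings. arXiv:2401.06564.

NIST DLMF. *Digital Library of Mathematical Functions*, Chapter 7. https://dlmf.nist.gov/7.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Scharfstein, D. O., R. Nabi, E. H. Kennedy, M.-Y. Huang, M. Bonvini and M. Smid (2021). Semiparametric sensitivity analysis: Unmeasured confounding in observational studies. arXiv:2104.08300.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18, 4335–4358.

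Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
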